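# Periodic optimal control of the flow-rate in a dispersed tubular reactor: a bang-bang principle and a sharp performance limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an isothermal reaction "A → product" with an increasing rate law in a tubular reactor with a constant axial dispersion coefficient and Danckwerts boundary conditions. The mean conversion is maximized over periodic inputs with prescribed mean flow-rate and mean supply of A. For a constant feed and a convex rate law, we prove that every optimal flow-rate is bang-bang, for all Péclet numbers and periods. In particular, steady flow is not even locally optimal. We then control the inlet concentration as well, allow the flow to be stopped, leave the period free, and drop convexity. As the pump capacity $V$ tends to infinity, the optimal cost approaches an explicit plug flow bound at the rate $V^{-1/2}$, and we determine the sharp constant. Quasi-steady operation stays at a positive distance from this bound.

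**Novelty statement.** For the model described above:

- a bang-bang principle is proved for the flow-rate, with constant feed and convex kinetics;
- the optimal value of the two-input problem is found to first order in $V^{-1/2}$, over all periods and all measurable inputs;
- for a constant feed and a flow that can be stopped, the least possible loss due to dispersion is determined up to constant factors, uniformly in the Péclet number and the pump capacity.

## 1 Introduction

A basic question in periodic reactor operation is whether forcing can achieve more than slow switching between steady states [1]. For stirred tanks, simultaneous modulation of the feed concentration and the flow-rate has been studied by frequency response methods and experiments [8], and by the maximum principle [3].

For the plug flow reactor (PFR), concentration forcing was analyzed in [9]. Yevgenieva, Zuyev, Benner and Seidel-Morgenstern [17] solved the corresponding isoperimetric problem. They also included the flow-rate as an input, assuming that exactly one reactor volume is pumped per period. In that case all fluid elements have the same residence time. They left open the optimization of the dispersed flow tubular reactor (DFTR). For this parabolic model, small harmonic concentration inputs were evaluated in [12], and boundary stabilization was treated in [16, 18]. These works keep the flow-rate constant, and we know of no optimality result for the DFTR with a controlled flow-rate.

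This paper shows that dispersion changes the role of the flow-rate. We assume a constant dispersion coefficient and prescribe the mean flow-rate. The results are as follows.

- With a constant feed, steady flow is optimal in the PFR. In the DFTR with convex kinetics, including first-order kinetics, it is never optimal, and every optimal flow-rate is bang-bang (Theorem 2.1).
- With two inputs, increasing kinetics and a flow that can be stopped, the optimal cost over all periods is $J_0+(\Gamma+o(1))\sqrt{2D/V}$ as $V\to\infty$. Here $1/D$ is the Péclet number, $V$ is the ratio of the maximal to the mean flow-rate, and $J_0,\Gamma$ are explicit. For large $V$ this beats every quasi-steady regime (Theorem 3.1).
- If, in addition, the feed is constant, the optimal excess over $J_0$ is of order $\min\{1,D,\sqrt{D/V}\}$ for all $D>0$ and $V>1$ (Theorem 3.1).

Several ingredients are borrowed. Testing optimality by oscillating second variations goes back to the Π-test [4]. It was used to prove bang-bang theorems for controls in the reaction term in [13, 14]. Operating a continuous apparatus intermittently is the old idea of controlled cycling [5]. Our lower bound, which shows that no protocol does asymptotically better, uses Kruzhkov's entropies [10] and a Gaussian gradient inequality found in [2].

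Section 2 treats the flow-rate as the only input, and Section 3 treats the two-input problem. Section 4 evaluates the results for the data of [17], and Section 5 lists what remains open.

## 2 Dispersed flow reactor model with a controlled flow-rate

We measure length in reactor lengths and time in mean residence times. The concentration $u$ of A satisfies

$$u_t+v(t)u_x=Du_{xx}-f(u),\qquad (x,t)\in(0,1)\times\mathbb R,\tag{2.1}$$

$$v(t)\big(u(0,t)-c(t)\big)=Du_x(0,t),\qquad u_x(1,t)=0.\tag{2.2}$$

Here $D>0$, while the flow-rate $v\ge0$ and the feed concentration $c>0$ are bounded and measurable. Throughout,

$$f\in C^1[0,\infty)\cap C^2(0,\infty),\qquad f(0)=0,\qquad f'>0\ \text{ on }(0,\infty).\tag{2.3}$$

This covers $f=ku^n$ with $n\ge1$ and Michaelis–Menten kinetics. Solutions are weak: for all $\phi\in H^1(0,1)$,

$$\frac d{dt}\int_0^1u\phi\,dx+\int_0^1\big[(Du_x-vu)\phi_x+f(u)\phi\big]dx=vc\,\phi(0)-v\,u(1,t)\phi(1).\tag{2.4}$$

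We use three standard facts.

**(P1)** The initial value problem and its linear counterparts are uniquely solvable and obey the comparison principle and the strong maximum principle (see [11]).

**(P2)** For bounded $m\ge0$, let $U(t,s)$ be the evolution operator of

$$z_t+vz_x=Dz_{xx}-mz,\qquad (vz-Dz_x)|_{x=0}=0,\quad z_x|_{x=1}=0.\tag{2.5}$$

For bounded $t-s>0$, its kernel satisfies $0\le G(x,t;y,s)\le M(t-s)^{-1/2}e^{-(x-y)^2/(M(t-s))}$ with some constant $M$ [7].

**(P3)** A bounded solution of $z_t\pm vz_x=Dz_{xx}+F$, with bounded $F$ and bounded Neumann data, is Lipschitz in $x$ and $\frac12$-Hölder in $t$ away from the initial time. The constants depend only on $D$, these bounds and the elapsed time. This follows from Duhamel's formula with the Neumann heat kernel.

When we apply the maximum principle to a derivative $z_x$, the Neumann data become Dirichlet data. This is justified by smoothing $v$ and passing to the limit.

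Let the inputs be $\tau$-periodic with $v\not\equiv0$. Monotone iteration from $u=0$ gives a $\tau$-periodic solution with $0<u\le\sup c$. It is unique, since two solutions satisfy $\frac d{dt}\int|u-\tilde u|\,dx\le-\int|f(u)-f(\tilde u)|\,dx$. Write $\langle\cdot\rangle$ for the mean over a period. The cost is the mean flux of unconverted reactant,

$$J=\langle v\,u(1,\cdot)\rangle=\langle vc\rangle-\Big\langle\int_0^1f(u)\,dx\Big\rangle.\tag{2.6}$$

**Definition 2.1.** For $\tau>0$ and $0\le v_{min}<1<v_{max}$, let $\mathcal U_\tau$ be the set of measurable $\tau$-periodic functions $v:\mathbb R\to[v_{min},v_{max}]$ with $\langle v\rangle=1$.

**Problem 2.1.** For a constant feed $c>0$, minimize $J[v]$ over $\mathcal U_\tau$.

**Theorem 2.1.** *Let $f$ be convex and satisfy (2.3), and let $D,\tau>0$.*

1) *Problem 2.1 has a solution.*
2) *Every local minimizer with respect to the $L^\infty$ norm takes only the values $v_{min}$ and $v_{max}$, almost everywhere. In particular, $v\equiv1$ is not a local minimizer.*

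The proof needs two lemmas. Fix $v\in\mathcal U_\tau$ with periodic solution $u$, and put $m=f'(u)\ge m_0>0$. In this section, $M$ denotes large constants that may depend on $v$ and the data. Let $p$ be the periodic solution of

$$-p_t=Dp_{xx}+vp_x-mp,\qquad p_x|_{x=0}=0,\quad (Dp_x+vp)|_{x=1}=v.\tag{2.7}$$

By comparison, $0\le p\le1$. Set

$$\beta=-u_x,\qquad \beta_0(t)=c-u(0,t),\qquad \gamma=p_x,\qquad \gamma_1(t)=1-p(1,t).$$

**Lemma 2.2.** *We have $0\le\beta\le M(1-x)$ and $0\le\gamma\le Mx$. Moreover, $\gamma\ge x/M$ for $x\le\frac12$, and $\beta_0\ge1/M$.*

*Proof.* Differentiation gives

$$\begin{aligned}
\beta_t&=D\beta_{xx}-v\beta_x-m\beta,&\beta|_{x=0}&=v\beta_0/D,&\beta|_{x=1}&=0,\\
-\gamma_t&=D\gamma_{xx}+v\gamma_x-m\gamma+f''(u)\beta p,\quad&\gamma|_{x=0}&=0,&\gamma|_{x=1}&=v\gamma_1/D.
\end{aligned}$$

The maximum principle and periodicity yield $\beta\ge0$, and then $\gamma\ge0$ because $f''\ge0$. For large $\lambda$ and $M$, the functions $M(e^\lambda-e^{\lambda x})$ and $M(1-e^{-\lambda x})$ are supersolutions of the two problems. This proves the upper bounds.

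If $\gamma\equiv0$, then $p_t=mp$, so $p\equiv0$ by periodicity. This contradicts the condition at $x=1$. Hence $\min_t\gamma(\frac12,t)>0$ by the strong maximum principle. When $D\lambda^2\ge\max m$, a small multiple of $e^{\lambda x}-1$ is a subsolution on $[0,\frac12]$, which gives the lower bound for $\gamma$.

Finally, $c-u$ solves (2.5) with the positive coefficient $(f(c)-f(u))/(c-u)$ in place of $m$ and with the source $f(c)>0$. When $D\lambda\ge v_{max}$, a small multiple of $1+\lambda x-\lambda x^2/2$ is a subsolution. ∎

Let $\boldsymbol\delta_x$ be the Dirac mass at $x$, and let $(\cdot,\cdot)$ be the pairing of measures and functions. Define

$$B(t)=\beta\,dx+\beta_0\boldsymbol\delta_0,\qquad A(t)=\gamma\,dx+\gamma_1\boldsymbol\delta_1,\qquad h(t,s)=\big(A(t),U(t,s)B(s)\big),$$

and $H(t)=\int_0^1\beta\gamma\,dx$. The kernel $h$ will bound the second variation of $J$. It increases like a square root away from the diagonal, so it cannot be positive semidefinite.

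**Lemma 2.3.** *Let $I=[t_0,t_1]$ have sufficiently small length $r$. For $s<t$ in $I$,*

$$M^{-1}\sqrt{t-s}-Mr\le h(t,s)-H(t_0)\le M\sqrt{t-s}+Mr.\tag{2.8}$$

*If $\int_I\xi=0$ and $\int_I|\xi|\le2$, then*

$$\Big|\sum_{j\ge1}\int_I\int_Ih(t+j\tau,s)\,\xi(t)\xi(s)\,ds\,dt\Big|\le Mr.\tag{2.9}$$

*Proof.* Write $h=h_1+h_2+h_3+h_4$, where

$$\begin{aligned}
h_1&=\int_0^1\gamma(t)\,U(t,s)\beta(s)\,dx,&h_2&=\beta_0(s)\int_0^1\gamma(x,t)G(x,t;0,s)\,dx,\\
h_3&=\gamma_1(t)\int_0^1G(1,t;y,s)\beta(y,s)\,dy,\quad&h_4&=\gamma_1(t)\beta_0(s)G(1,t;0,s).
\end{aligned}$$

By (P2) and Lemma 2.2, the terms $h_2,h_3,h_4$ lie in $[0,M\sqrt{t-s}]$. Integrating (2.5) and its adjoint in space shows that $G(\cdot,t;0,s)$ and $G(1,t;\cdot,s)$ have mass $1-O(r)$. Thus $G(\cdot,t;0,s)$ has mass at least $\frac12$ on $[0,\frac12]$, and it is bounded by $M/\sqrt{t-s}$. Lemma 2.2 then gives $h_2\ge\sqrt{t-s}/M$.

The function $e=U(t,s)\beta(s)-\beta(t)$ is bounded, solves the differential equation in (2.5), and vanishes at $t=s$. Also $|e(1,t)|\le M\sqrt r$, as for $h_3$. Consequently

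$$|e|\le M\big(e^{-x/\sqrt r}+\sqrt r\,e^{-(1-x)/\sqrt r}\big),$$

because the right-hand side multiplied by $\exp((D+v_{max})(t-s)/r)$ is a supersolution. The same argument applies backward in time to $e^*=U(t,s)^*\gamma(t)-\gamma(s)$, whose equation has a bounded source. It gives

$$|e^*|\le M\big(e^{-(1-x)/\sqrt r}+\sqrt r\,e^{-x/\sqrt r}+r\big).$$

By Lemma 2.2, $\int\gamma|e|\,dx+\int\beta|e^*|\,dx\le Mr$. Hence $h_1=H(t)+O(r)=H(s)+O(r)$. Taking $s=t_0$ shows that $H=H(t_0)+O(r)$ on $I$, and (2.8) follows.

For (2.9), let $\|\nu\|_*=\sup\{(\nu,\phi):|\phi|\le1,\ |\phi'|\le1\}$. The bounds for $e$ and $e^*$, the mass estimates, (P2), and the Hölder continuity of $\beta_0,\gamma_1$ give

$$\|U(t_1,s)B(s)-B(t_1)\|_*+\|U(t,t_0)^*A(t)-A(t_0)\|_*\le M\sqrt r.$$

Since $\int_I\xi=0$, the measures

$$\nu=\int_I\xi(s)U(t_1,s)B(s)\,ds,\qquad \nu'=\int_I\xi(t)U(t,t_0)^*A(t)\,dt$$

have norms $\|\cdot\|_*$ at most $M\sqrt r$. The $j$th term of (2.9) equals $(\nu',U(t_0+j\tau,t_1)\nu)$.

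Split this evolution into an initial and a final part, each of length $\tau/4$, and a middle part. By (P3) for the adjoint, the initial part is bounded from $\|\cdot\|_*$ to $L^1$. The middle part has $L^1$ operator norm at most $e^{-m_0(j-1)\tau}$. By (P2) and (P3), the final part is bounded from $L^1$ to the Lipschitz functions. Summing over $j$ proves (2.9). ∎

*Proof of Theorem 2.1.* Take a minimizing sequence that converges weakly-∗. By (P3), a subsequence of the states converges uniformly, with bounded $x$-derivatives. Passing to the limit in (2.4) and (2.6) proves 1).

Suppose $v\in\mathcal U_\tau$ is not bang-bang. Then it stays at a positive distance from both bounds on a set $S$ of positive measure. Choose density points $s_1<s_2$ of $S$ with $r=2(s_2-s_1)$ small. Put

$$I=[s_1,s_1+r],\qquad S_i=S\cap(s_i,s_i+r^2),\qquad \xi=\frac{\mathbf 1_{S_1}}{|S_1|}-\frac{\mathbf 1_{S_2}}{|S_2|},$$

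and extend $\xi$ periodically. For small $|\varepsilon|$, the control $v+\varepsilon\xi$ is admissible. Let $u^\varepsilon$ be its state.

By (2.4), $u^\varepsilon-u$ solves (2.5) with the source $\varepsilon\xi\,[-u_x^\varepsilon\,dx+(c-u^\varepsilon(0,t))\boldsymbol\delta_0]$ and with $m$ replaced by a difference quotient of $f$. By convexity, this quotient is at least $\min f(u)/u>0$. It follows that $u^\varepsilon\to u$ uniformly and in $L^2(0,\tau;H^1)$. In the latter space we therefore have

$$\frac{u^\varepsilon-u}\varepsilon\to z,\qquad z(t)=\int_{-\infty}^t\xi(s)U(t,s)B(s)\,ds.$$

Testing the equation for $u^\varepsilon-u$ with $p$ gives the identity

$$\tau\big(J[v+\varepsilon\xi]-J[v]\big)=\varepsilon\int_0^\tau\xi\big[cp(0,t)+(A,u^\varepsilon)\big]dt-\int_0^\tau\!\!\int_0^1p\big[f(u^\varepsilon)-f(u)-m(u^\varepsilon-u)\big]dx\,dt.$$

The last integrand is nonnegative. Hence

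$$\tau\big(J[v+\varepsilon\xi]+J[v-\varepsilon\xi]-2J[v]\big)\le2\varepsilon^2Q+o(\varepsilon^2),\qquad Q=\int_I\int_{-\infty}^th(t,s)\xi(t)\xi(s)\,ds\,dt.$$

Earlier periods contribute $O(r)$ to $Q$ by (2.9). For $s,t\in I$ we use (2.8). The constant $H(t_0)$ contributes nothing, since $\int_I\xi=0$. After subtracting it, pairs in the same $S_i$ contribute $O(r)$, since $t-s\le r^2$. Pairs with $s\in S_1$ and $t\in S_2$ have total weight $-1$ and satisfy $t-s\ge r/4$.

Thus $Q\le Mr-\sqrt r/M$, which is negative for small $r$. So $v$ is not a local minimizer. ∎

**Remark 2.1.** The gain comes from the boundary terms $h_2$ and $h_3$. It has no counterpart in the PFR, where steady flow solves Problem 2.1 (see Remark 3.1).

## 3 Dispersed flow reactor model with two inputs

Now $f$ satisfies only (2.3). Let either $0<a<\bar c<b$, or $0<a=\bar c=b$. The second case is that of a constant feed.

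**Definition 3.1.** For $V>1$, let $\mathcal V$ be the set of measurable pairs $(v,c):\mathbb R\to[0,V]\times[a,b]$ that are periodic, with any period, and satisfy

$$\langle v\rangle=1,\qquad\langle vc\rangle=\bar c.\tag{3.1}$$

A *quasi-steady regime* is a probability measure on constant pairs $(v,c)\in[0,V]\times[a,b]$ that satisfies (3.1) in expectation. Its cost is the expected steady-state cost. The infimum of these costs is denoted by $J_{qs}$.

**Problem 3.1.** Find $J^*=\inf_{\mathcal V}J$.

To state the answer, let $\mathcal S=\{a,b\}$, which is a single point if $a=b$. Write $c=\sum_{s\in\mathcal S}\omega_s(c)s$ as a convex combination, and set

$$\alpha_s=\omega_s(\bar c),\qquad\hat\varphi(c)=\sum_{s\in\mathcal S}\omega_s(c)\varphi(s).$$

Then (3.1) means $\langle v\,\omega_s(c)\rangle=\alpha_s$ for $s\in\mathcal S$. Since $1/f$ is not integrable at $0$, there is a unique $u_*\in(0,b)$ such that

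$$\sum_{s\in\mathcal S}\alpha_sT(s)=1,\qquad\text{where}\quad T(w)=\int_{u_*}^{\max\{w,u_*\}}\frac{dy}{f(y)}.$$

Define

$$J_0=\sum_{s\in\mathcal S}\alpha_s\min\{s,u_*\},\qquad\mu=f(u_*),\qquad E(w)=(w-u_*)_+-\mu T(w).\tag{3.2}$$

The function $E$ is $C^1$ and vanishes on $[0,u_*]$. On $(u_*,b]$, its second derivative $E''=\mu f'/f^2$ lies between positive constants.

For $s\in\mathcal S_+=\{s\in\mathcal S:s>u_*\}$ and $\pi\in[0,1]$, put

$$\Lambda_s(w,\pi)=\int_{u_*}^s\big[\pi(w-y)_++(1-\pi)(y-w)_+\big]E''(y)\,dy,$$

$$g_s(\pi)=\min\big\{\Lambda_s(w,\pi):w\in\{u_*\}\cup\mathcal S_+,\ w\le s\big\}.\tag{3.3}$$

The function $g_s$ is concave and piecewise affine, vanishes at $0$ and $1$, and is positive in between. With $\Phi$ the standard normal distribution function, let

$$\Gamma_s=\int_{\mathbb R}g_s(\Phi(z))\,dz,\qquad\Gamma=\sum_{s\in\mathcal S_+}\alpha_s\Gamma_s\in(0,\infty),\qquad\sigma=\sqrt{2D/V}.$$

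**Theorem 3.1.** *Let $f$ satisfy (2.3). There is a constant $M$, depending only on $f,a,\bar c,b$, such that the following hold.*

1) *$J^*\ge J_0$ for all $D>0$ and $V>1$.*

2) *For every fixed $D>0$,*
$$J^*=J_0+(\Gamma+o(1))\sqrt{2D/V}\qquad\text{as }V\to\infty.$$

3) *$J_{qs}\ge J_0+M^{-1}\min\{1,D\}$ for all $D>0$ and $V>1$. Hence, for every $D$, we have $J^*<J_{qs}$ when $V$ is large.*

4) *If the feed is constant, then for all $D>0$ and $V>1$,*
$$M^{-1}\min\{1,D,\sqrt{D/V}\}\le J^*-J_0\le M\min\{1,D,\sqrt{D/V}\}.$$

The proof has three stages. We write $J-J_0$ as a mean dissipation. We then show that small dissipation forces the reactant to be supplied in complete refillings of the tube. Finally, we compute the least cost of one refilling.

In this section, $M$ depends only on $f,a,\bar c,b$. The solution of $\dot y=-f(y)$, $y(0)=w$, is denoted by $\Psi(w,t)$.

Let $\varphi(w,t)$ be a $C^1$ function that vanishes for $w\le u_*$, with $\varphi_w$ Lipschitz in $w$. With $u_0=u(0,t)$ and $u_1=u(1,t)$, define

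$$\mathcal D_\varphi(t)=D\int_0^1\varphi_{ww}(u)u_x^2\,dx+v\varphi(u_1)+v\sum_{s\in\mathcal S}\omega_s(c)\big[\varphi(s)-\varphi(u_0)-\varphi_w(u_0)(s-u_0)\big].$$

By Taylor's formula, this is a positive linear functional of $\varphi_{ww}$. Therefore

$$|\varphi_{ww}|\le KE''\ \text{ on }[0,b]\quad\Longrightarrow\quad|\mathcal D_\varphi|\le K\mathcal D_E.\tag{3.4}$$

**Lemma 3.2.** *We have*

$$\frac d{dt}\int_0^1\varphi(u,t)\,dx=v\hat\varphi(c,t)-\mathcal D_\varphi+\int_0^1\big(\varphi_t-f(u)\varphi_w\big)dx.\tag{3.5}$$

*The nonnegative function $\mathcal D=\mathcal D_E+\int_0^1(\mu-f(u))_+dx$ satisfies*

$$\mathcal D=v\hat E(c)-\int_0^1(f(u)-\mu)\,dx-\frac d{dt}\int_0^1E(u)\,dx.\tag{3.6}$$

*For every pair in $\mathcal V$, $J-J_0=\langle\mathcal D\rangle$. The same identity holds in expectation for quasi-steady regimes.*

*Proof.* Testing (2.4) with $\varphi_w(u,t)$ gives (3.5). Taking $\varphi=E$ and using $fE'=(f-\mu)_+$ gives (3.6). By (2.6) and (3.1), the mean of (3.6) is $\hat E(\bar c)+\mu-\bar c+J$. By (3.2), $\hat E(\bar c)=\bar c-J_0-\mu$. ∎

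A *window* is an interval $I=[t_0,t_1]$ of small length $\delta$, together with a solution $0\le u\le b$ on it. Set

$$\mathcal C=\int_I\mathcal D\,dt,\qquad q_s=\int_Iv\,\omega_s(c)\,dt,\qquad q=\sum_{s\in\mathcal S_+}q_s,\qquad M_0=2f(b).$$

Let $\operatorname{osc}(t)$ be the oscillation of $\max\{u(\cdot,t),u_*\}$ on $[0,1]$.

**Definition 3.2.** A window is *$\theta$-regular* if $\mathcal C$, $\operatorname{osc}(t_0)$ and $\operatorname{osc}(t_1)$ are at most $\theta$. It is *idle* if $q\le\delta^2$. It is a *flush of type* $s\in\mathcal S_+$ if

$$u(\cdot,t_0)\le u_*+M_0\delta,\qquad u(\cdot,t_1)\ge s-M_0\delta,\qquad|q_s-1|\le\delta,\qquad q-q_s\le\delta.$$

**Lemma 3.3.** *For every small $\delta$ there are $M_\delta,\theta>0$, independent of $D$ and $V$, with the following properties. Every window satisfies $q\le M_\delta(1+\mathcal C)$. Every $\theta$-regular window is idle or is a flush.*

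*Proof.* For small $\delta$, the intervals $K_s=[\Psi(s,\delta),s]$, $s\in\mathcal S_+$, are disjoint and lie above $u_*$. Let $\nu_s$ be the image of the measure $v\,\omega_s(c)\,dt$ on $I$ under $t\mapsto\Psi(s,t_1-t)$. It has mass $q_s$ and is supported in $K_s$.

For $\chi\in C_c^2(u_*,\infty)$, the function $\varphi=\chi(\Psi(w,t_1-t))$ satisfies $\varphi_t=f\varphi_w$. By (3.4) and (3.5),

$$\Big|\int_0^1\chi(u(x,t_1))\,dx-\int_0^1\chi\big(\Psi(u(x,t_0),\delta)\big)dx-\sum_{s\in\mathcal S_+}\int\chi\,d\nu_s\Big|\le M_\chi\mathcal C.\tag{3.7}$$

Choosing $0\le\chi\le1$ with $\chi=1$ on each $K_s$ proves the first claim.

Suppose the second claim fails along a sequence of windows with $\theta\to0$, where $D$ and $V$ may vary. Along a subsequence, the functions $\max\{u(\cdot,t_i),u_*\}$ converge uniformly to constants $w_i$, and $\sum\nu_s$ converges weakly to a measure $\nu$. By (3.7),

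$$\boldsymbol\delta_{w_1}=\boldsymbol\delta_{\Psi(w_0,\delta)}+\nu\qquad\text{on }(u_*,\infty).$$

If $\nu=0$, the windows are eventually idle. Otherwise $\Psi(w_0,\delta)\le u_*$, and $\nu=\boldsymbol\delta_{w_1}$ with $w_1\in K_s$ for one $s$. Then $w_0\le u_*+f(b)\delta$ and $w_1\ge s-f(b)\delta$, so the windows are eventually flushes. Both cases contradict the assumption. ∎

To follow the fluid, let $\pi(x,t)\in[0,1]$ solve

$$-\pi_t=D\pi_{xx}+v\pi_x,\qquad\pi_x|_{x=0}=0,\quad(D\pi_x+v\pi)|_{x=1}=v,\quad\pi(\cdot,t_1)=0.\tag{3.8}$$

This is the probability that an inert particle at $(x,t)$ leaves the reactor before $t_1$. The maximum principle gives $\pi_x\ge0$. Put $\rho=1-\pi$. If $\ell(w,t)$ is affine in $w$, integration by parts yields

$$\frac d{dt}\int_0^1\rho\,\ell(u,t)\,dx=v\rho(0,t)\ell(c,t)+\int_0^1\rho\,\big(\ell_t-f(u)\ell_w\big)dx.\tag{3.9}$$

In particular, $X(t)=\int_0^1\rho\,dx$ satisfies $\dot X=v\rho(0,t)$ and $X(t_1)=1$.

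**Lemma 3.4.** *Let $\eta\in(0,1)$. For every sufficiently small $\delta$ there is $\sigma_0>0$, independent of $D$ and $V$, such that for $\sigma\le\sigma_0$ every flush of type $s$ satisfies $\mathcal C\ge(1-\eta)\Gamma_s\sigma$.*

*Proof.* **Step 1: reduction to (3.8).** Let $\mathcal Y=[u_*+M_0\delta,\,s-M_0\delta]$. For $y\in\mathcal Y$ and $t\in I$, put $y(t)=\Psi(y,t-t_0)\in(u_*,y]$. Define

$$\varphi(w,t)=\int_{\mathcal Y}(w-y(t))_+E''(y)\,dy,\qquad\ell(w,t)=\int_{\mathcal Y}(w-y(t))E''(y)\,dy,$$

$$\Lambda(w,\pi,t)=\varphi-(1-\pi)\ell=\int_{\mathcal Y}\big[\pi(w-y(t))_++(1-\pi)(y(t)-w)_+\big]E''(y)\,dy.$$

As $\delta\to0$, we have $0\le\varphi_{ww}\le(1+o(1))E''$, and $\Lambda\to\Lambda_s$ uniformly. Since $f$ is Lipschitz on $[0,b]$, the last formula gives $\Lambda_t-f(w)\Lambda_w\ge-M\Lambda$. Subtracting (3.9) from (3.5), we obtain

$$\frac d{dt}\int_0^1\Lambda(u,\pi,t)\,dx\ge v\hat\Lambda(c,\pi(0,t),t)-\mathcal D_\varphi-M\int_0^1\Lambda(u,\pi,t)\,dx.$$

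At $t=t_1$ the integral vanishes, because $\pi=0$ and $u\ge y(t_1)$ for all $y\in\mathcal Y$. Gronwall's inequality and (3.4) give

$$k_\delta\,\mathcal C\ge\int_0^1\Lambda(u,\pi,t_0)\,dx+\int_Iv\hat\Lambda(c,\pi(0,t),t)\,dt,\tag{3.10}$$

where $k_\delta\to1$ as $\delta\to0$.

Let $g(\pi)$ be the infimum of $\Lambda(w,\pi,t)$ over $t\in I$ and $w\in[0,u_*+M_0\delta]\cup\mathcal S$. For given $s$ and $\delta$, it does not depend on the window. It is concave, Lipschitz and nonnegative. It tends uniformly to $g_s$ as $\delta\to0$, because $\Lambda_s$ is nonincreasing in $w$ on $[0,u_*]$ and nondecreasing on $[s,b]$. In particular, $g(\pi)\ge\min\{\pi,1-\pi\}/M$ for small $\delta$.

For a smooth concave $g\ge0$, equation (3.8) gives, with $\pi_1=\pi(1,t)$,

$$\begin{aligned}
\frac d{dt}\int_0^1g(\pi)\,dx&=D\int_0^1g''(\pi)\pi_x^2\,dx-v\big[g(\pi_1)+g'(\pi_1)(1-\pi_1)\big]+vg(\pi(0,t))\\
&\le vg(\pi(0,t)).
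\end{aligned}$$

Indeed, the bracket is at least $g(1)\ge0$. The integrated inequality extends to our $g$ by approximation. Moreover, $\Lambda(w,\pi,t_0)\ge(1-\pi)/M$ for $w\le u_*+M_0\delta$. Thus (3.10) implies

$$k_\delta\,\mathcal C\ge\sup_{t\in I}\int_0^1g(\pi(x,t))\,dx,\qquad X(t_0)\le M\mathcal C.\tag{3.11}$$

**Step 2: the width of the front.** Fix $\delta$, and consider any sequence of flushes of type $s$ with $\sigma\to0$ and $\mathcal C\le\Gamma_s\sigma$. By (3.11), $X(t_0)\to0$. Choose $t'\in I$ with $X(t')=\delta$. Since $\dot X\le V$ and $X(t_1)=1$, the time $t''=t'+(1-2\delta)/V$ also lies in $I$.

For $|x-\delta|\le\delta/2$ and $t\in[t',t'']$, consider the path

$$x+\int_{t'}^tv+\sqrt{2D}\,W_{t-t'},$$

where $W$ is a Brownian motion. Its deterministic part stays in $[\delta/2,1-\delta/2]$. Its random part has standard deviation $\sigma'=\sigma\sqrt{1-2\delta}$ at $t''$. Hence it reaches the boundary with probability $o(1)$. Until then, $\pi$ evaluated along the path is a martingale. Therefore, for each $z\in\mathbb R$,

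$$\pi(\delta+\sigma'z,t')=\mathbb E\,\phi(z+\mathcal N)+o(1).$$

Here $\mathcal N$ is standard normal, and $\phi:\mathbb R\to[0,1]$ is a shifted and rescaled copy of $\pi(\cdot,t'')$, extended by zero. By weak-∗ compactness, a subsequence converges pointwise to a nondecreasing function $\psi(z)=\mathbb E\,\phi_\infty(z+\mathcal N)$ with $0\le\phi_\infty\le1$.

Since $\pi$ is monotone in $x$ and $X(t')=\delta$, (3.11) gives

$$\int_0^1\big|\pi(x,t')-\mathbf 1_{x>\delta}\big|\,dx\le2\int_0^1\min\{\pi,1-\pi\}(x,t')\,dx=O(\sigma).$$

By Fatou's lemma, $\psi-\mathbf 1_{z>0}$ is integrable, so $\psi$ increases from $0$ to $1$. Also

$$\psi'(z)=\mathbb E\big[\mathcal N\phi_\infty(z+\mathcal N)\big]\le\Phi'\big(\Phi^{-1}(\psi(z))\big).$$

This holds because, among $[0,1]$-valued functions with a given Gaussian mean, the indicator of a right half-line maximizes the expectation. Consequently

$$\int_{\mathbb R}g(\psi)\,dz\ge\int_0^1\frac{g(\pi)\,d\pi}{\Phi'(\Phi^{-1}(\pi))}=\int_{\mathbb R}g(\Phi)\,dz.$$

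By (3.11) and Fatou's lemma,

$$\liminf\frac{\mathcal C}\sigma\ge\frac{\sqrt{1-2\delta}}{k_\delta}\int_{\mathbb R}g(\Phi)\,dz.$$

As $\delta\to0$, the lower limit of the right-hand side is at least $\Gamma_s$. So it exceeds $(1-\eta)\Gamma_s$ for small $\delta$, which proves the lemma. ∎

**Lemma 3.5.** *For every $\eta\in(0,1)$ there is $\kappa>0$, independent of $D$ and $V$, such that $J_{qs}-J_0\ge\kappa\min\{1,D\}$ and*

$$J^*-J_0\ge\min\{\kappa,\ \kappa D,\ (1-\eta)\Gamma\sigma\}\qquad\text{whenever }\sigma\le\kappa.$$

*Proof.* Fix a small $\delta$. Take $\theta$ from Lemma 3.3, and $\sigma_0$ from Lemma 3.4 applied with $\eta/2$. For a pair in $\mathcal V$, put $e=J-J_0$ and choose $t_0$ uniformly over a period. Since $\operatorname{osc}(t)^2\le M\mathcal D(t)/D$, Lemma 3.2 and (3.1) give

$$\mathbb E\,\mathcal C=\delta e,\qquad\mathbb E\operatorname{osc}(t_i)^2\le Me/D,\qquad\mathbb E\,q_s=\delta\alpha_s.$$

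By Markov's inequality and Lemma 3.3, windows that are not $\theta$-regular contribute at most $M'_\delta(1+1/D)e$ to $\mathbb E\,q$.

Choose $\kappa\le\sigma_0$ so small that this is at most $\delta^2$ whenever $e\le\kappa\min\{1,D\}$, and assume that $e$ satisfies this bound. Idle windows also contribute at most $\delta^2$. Hence

$$\mathbb E\Big[\mathbf 1_{\rm flush}\sum_{s\in\mathcal S_+}\Gamma_sq_s\Big]\ge\delta\Gamma-M\delta^2>0.\tag{3.12}$$

On a flush of type $s$, the sum is at most $(1+M\delta)\Gamma_s$. For $\sigma\le\kappa$, Lemma 3.4 now gives

$$\delta e=\mathbb E\,\mathcal C\ge\Big(1-\frac\eta2\Big)\sigma\,\frac{\delta\Gamma-M\delta^2}{1+M\delta}\ge(1-\eta)\,\delta\,\Gamma\sigma,$$

provided $\delta$ was chosen small enough.

For a quasi-steady regime, choose the steady state at random instead of $t_0$. If $e\le\kappa\min\{1,D\}$, the same argument yields (3.12), whatever the value of $\sigma$. This is impossible, because a steady state is never a flush. ∎

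**Lemma 3.6.** *For fixed $D$, $J^*\le J_0+(\Gamma+o(1))\sigma$ as $V\to\infty$.*

*Proof.* In this proof, constants may depend on $D$. Thus $1/V=O(\sigma^2)$.

When $v\equiv V$, we have $\pi(0,t)=\mathbb P(Y\le V(t_1-t))$, where $Y$ is the normalized residence time of the dispersion model [6, 15]. Solving (3.8) by the Laplace transform gives

$$\mathbb E\,e^{-\zeta Y}=\frac{4\lambda e^{1/\sigma^2}}{(1+\lambda)^2e^{\lambda/\sigma^2}-(1-\lambda)^2e^{-\lambda/\sigma^2}},\qquad\lambda=\sqrt{1+2\sigma^2\zeta}.$$

It follows that $Z=(Y-1)/\sigma$ has mean $0$ and variance at most $1$. Its distribution function $F$ tends to $\Phi$ as $\sigma\to0$.

**Step 1: one batch.** Let $s\in\mathcal S_+$ and $\ell_s(w)=E(s)+E'(s)(w-s)$. For $w\le s$,

$$\Lambda_s(w,\pi)=E(w)-(1-\pi)\ell_s(w).$$

Let $w_s(z)$ be a minimizer in (3.3) for $\pi=\Phi(z)$. Since $\ell_s$ is increasing, $w_s$ is nonincreasing. It equals $s$ for very negative $z$. There is a number $z_s$ such that $w_s(z)\in\mathcal S_+$ for $z<z_s$ and $w_s(z)=u_*$ for $z>z_s$.

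A *batch of type $s$* has two phases:

- On $[t_0,t_1]$, pump the volume $1+\sigma z_s$ at speed $V$. Use the feed $c=w_s(z)$ when the volume still to be pumped is $1+\sigma z$.
- Then keep $v=0$ for a time $T(s)+O(\sigma)$, to be fixed in Step 2.

From $\dot X=v\rho(0,t)$ we get

$$X(t_0)=1-\mathbb E\min\{Y,1+\sigma z_s\}=\sigma\int_{z_s}^\infty(1-F)\,dz.\tag{3.13}$$

Whatever the initial state, Duhamel's formula for $u-s$ gives

$$\|u(t_1)-s\|_{L^1}\le bX(t_0)+\int_{t_0}^{t_1}v|c-s|\,dt+f(b)(t_1-t_0)=O(\sigma).\tag{3.14}$$

During the stop, $|u-\Psi(s,t-t_1)|$ is a subsolution of the Neumann heat equation. Its $L^1$ norm is therefore $O(\sigma)$, and its maximum is $O(\sigma/\sqrt{t-t_1})$. So every batch ends with $u=u_*+O(\sigma)$ uniformly. Moreover, during the stop, $\bar u=\int_0^1u\,dx$ satisfies

$$-\dot{\bar u}=\int_0^1f(u)\,dx=f(\bar u)+O\big(\sigma^2/\sqrt{t-t_1}\big).$$

Hence

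$$\begin{aligned}
\int_{\rm batch}\int_0^1(f(u)-\mu)\,dx\,dt&=-\int_{\rm stop}\Big(1-\frac\mu{f(\bar u)}\Big)\dot{\bar u}\,dt+O(\sigma^2)\\
&=E(\bar u(t_1))+O(\sigma^2)=\ell_s(\bar u(t_1))+O(\sigma^2).
\end{aligned}$$

Suppose the batch directly follows another one. Then $u=u_*+O(\sigma)$ and $\int E(u)\,dx=O(\sigma^2)$ at both of its ends. By (3.9),

$$\ell_s(\bar u(t_1))=\ell_s(u_*)X(t_0)+\int_{t_0}^{t_1}v\rho(0,t)\ell_s(c)\,dt+O(\sigma^2).$$

Substituting these formulas and (3.13) into (3.6) gives

$$\int_{\rm batch}\mathcal D\,dt=\sigma\int_{\mathbb R}\Lambda_s(w_s(z),F(z))\,dz+O(\sigma^2)=(\Gamma_s+o(1))\sigma.\tag{3.15}$$

The last step uses dominated convergence, with Chebyshev's inequality bounding the tails.

**Step 2: the constraints.** For a constant feed, repeat one batch with period $1+\sigma z_b$. Since $T(b)=1$, the stop has the required length, and (3.1) holds. Lemma 3.2 and (3.15) give the claim.

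For $a<b$, begin the period with $N=\lceil\sigma^{-2}\rceil$ batches of type $b$. They use a volume $N(1+O(\sigma))$ of feed $b$ and a volume $O(N\sigma)$ of feed $a$. We supply further feed $a$ until the two volumes are exactly in the ratio $\alpha_b:\alpha_a$. If $a>u_*$, we first run as many batches of type $a$ as fit. In either case, the remaining feed $a$ is then pumped at speed $V$.

With stops of length $T(s)$, the total volume and the total duration are both $N(1+O(\sigma))/\alpha_b$, because $\sum\alpha_sT(s)=1$. Changing the stops of type $b$ by $O(\sigma)$ makes them equal. Then (3.1) holds exactly.

The last pumping stage lasts $O(N/V)=O(1)$. Either its volume is $O(1)$, or $E(a)=0$. By (3.6), this stage and the batch after it contribute $O(1)$ to $\int\mathcal D\,dt$. All other batches satisfy (3.15). Dividing by the period gives $J-J_0=(\Gamma+o(1))\sigma+O(1/N)$. ∎

*Proof of Theorem 3.1.* Assertion 1) follows from Lemma 3.2. Assertions 2) and 3) follow from Lemmas 3.5 and 3.6.

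For the lower bound in 4), use Lemma 3.5 with $\eta=\frac12$. If $\sigma>\kappa$, first increase $V$ until $\sigma=\kappa$. This does not increase $J^*$.

For the upper bound, note that $J_0=u_*=\Psi(b,1)$ and $J\le b$. For $v\equiv1$, the steady state satisfies

$$|u_x|=\frac1D\int_x^1e^{-(y-x)/D}f(u(y))\,dy\le f(b).$$

Thus the flux $j=u-Du_x$ solves $j'=-f(u)=-f(j)+O(D)$, with $j(0)=b$ and $j(1)=J$. Gronwall's inequality gives $J-J_0\le MD$.

It remains to treat the case $\sqrt{D/V}\le D$, in which $1/V\le\sigma$. Pump a unit volume at speed $V$ once per unit time. Formulas (3.13) and (3.14), with $0$ in place of $z_s$, give

$$\|u(t_1)-b\|_{L^1}\le b\sigma+f(b)/V\le M\sigma.$$

The $L^1$ distance from $\Psi(b,t-t_1)$ does not grow during the stop. Hence, by (2.6),

$$b-J\ge\int_0^{1-1/V}f(\Psi(b,t))\,dt-M\sigma\ge b-J_0-M\sigma.\qquad∎$$

**Remark 3.1.** The number $J_0$ is the optimal value for the PFR with unrestricted flow-rate. There, a fluid element with residence time $\vartheta$ leaves with concentration $\Psi(c,\vartheta)$, and the flow-weighted mean of $\vartheta$ is $1$. The function $\Psi-E(\Psi)+\mu\vartheta$ is nondecreasing in $\vartheta$, so

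$$\Psi(c,\vartheta)+\mu\vartheta\ge c-E(c)\ge c-\hat E(c).$$

Averaging gives $J\ge J_0$. Batches of unit volume, arranged as in Lemma 3.6, approach equality as $V\to\infty$. For a constant feed, steady flow attains it.

**Remark 3.2.** For a constant feed, the asymptotically optimal control of Lemma 3.6 is a square wave that pumps $1+\sigma z_b$ reactor volumes per period. In the limit, this is the relation between period and residence time that was assumed in [17].

## 4 Case study

The data of [17] correspond to $f(u)=0.1u^2$ and $\bar c=1$. Costs are in units of $10^{-2}\,\mathrm{mol\,m^{-2}s^{-1}}$. For second-order kinetics, $E(w)=(w-u_*)_+^2/w$. If $\mathcal S_+=\{b\}$, evaluating the integral gives

$$\Gamma=\alpha_b\,\frac{(b-u_*)^2(b+u_*)}{b^2}\,\Phi'(z_b),\qquad\Phi(z_b)=\frac{u_*}{b+u_*}.$$

### 4.1 Constant feed

Here $u_*=J_0=10/11\approx0.9091$, which is the steady PFR cost. Further, $z_b\approx-0.060$ and $\Gamma\approx0.00628$. By Theorem 2.1, steady flow can be improved at every Péclet number. By Theorem 3.1, the smallest possible excess over the PFR cost is asymptotic to $\Gamma\sqrt{2D/V}$ as $V\to\infty$.

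### 4.2 Two inputs

For $a=0.5$ and $b=1.5$, we obtain

$$u_*=15/13,\qquad J_0=43/52\approx0.8269,\qquad\Gamma\approx0.0278.$$

Since $a<u_*$, the lean feed passes at full speed. Each rich batch is held for about two mean residence times.

The supremum of the improvement over the steady PFR, taken over all pump capacities, is therefore 9.04%, at every Péclet number. Concentration forcing alone gives 2.07% in the PFR [17]. The two-input value 0.6832 in Section 4.1 of the arXiv version of [17] does not contradict our bound. The inputs used there have $\langle vc\rangle=0.75$, so they do not satisfy (3.1) with $\bar c=1$.

## 5 Conclusion and future work

With a constant feed and convex kinetics, optimal flow-rates in the DFTR are bang-bang. When the flow can be stopped, the two-input problem has the optimal value $J_0+(\Gamma+o(1))\sqrt{2D/V}$ as $V\to\infty$, for every rate law satisfying (2.3).

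We have not determined the number of switchings, the exact optimum at finite $V$, or whether the bang-bang principle holds with two inputs. The results concern the isothermal Danckwerts model with constant $D$. Velocity-dependent dispersion and non-isothermal kinetics remain to be studied.
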